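\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal A}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbf I}
\newcommand{\J}{\mathbf J}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\fro}{\mathrm F}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\wh}{\widehat}

\title{Exact t-CUR Cores of Nonnegative Tensors:\\ Sharp Size and a Threshold at Condition Number $\sqrt2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
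\maketitle

\begin{abstract}
The t-CUR decomposition rebuilds a third-order tensor from some of its own slices, and it is used to select cores for coseparable Nonnegative Tensor Factorization (NTF). A matrix of rank $r$ can always be rebuilt from $r$ rows and $r$ columns. A real tensor of tubal rank $r$ and tube length $p$ may need about $rp/2$ slices, even when it is perfectly conditioned. We ask how many slices a \emph{nonnegative} tensor needs. For multirank $(r,\dots,r)$ and condition number at most $\kappa$, the answer changes at $\kappa=\sqrt2$. Below this value the number is bounded independently of $p$, and random sampling finds such a core. Above it, the worst case is $\Theta(r\lambda\log(\mathrm ep/\lambda))$ with $\lambda=\min\{\kappa^2,p\}$, for every $r$ and $p$ and uniformly for $\kappa$ bounded away from $\sqrt2$. A greedy index selection attains this order.
\end{abstract}

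\section{Introduction}
A factorization is easier to interpret when its factors are parts of the data. In coseparable nonnegative matrix factorization, due to Pan and Ng \cite{PN}, the data matrix is generated by one of its submatrices. Chen, Huang and Wei \cite{CHW} carried this model over to the t-product of Kilmer and Martin \cite{KM}. They proved that every coseparable core gives an exact t-CUR decomposition, and they proposed to find cores by sampling slices. Their sample size is stated in terms of the stable rank and the condition number, and does not involve the tube length $p$.

The tensors in \cite{CHW} are nonnegative, but the sampling analysis does not use this. Other work on t-CUR also treats tensors of arbitrary sign \cite{TM,CWX}. Su, You, Cai and Huang \cite{SYCH} showed that $O(\mu r\log(mrp))$ uniform draws from the $m$ horizontal slices suffice if every Fourier block is $\mu$-incoherent. Akdodshoev, Leplat and Ahmadi-Asl \cite{ALA} analyze a selection of exactly $r$ slices, assuming that each new slice raises the rank at every frequency. Some assumption is necessary, since different frequencies may require different slices. We study what nonnegativity gives in place of these assumptions:
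\begin{quote}
How large is the smallest exact t-CUR core of a nonnegative tensor with given tubal rank, tube length and condition number?
\end{quote}

The closest earlier results come from harmonic analysis. Nikolski \cite{Nik} controlled the inverse of a measure of norm one whose Fourier transform stays above $1/\sqrt2$ in modulus, by finding a dominant atom. Ohrysko \cite{Ohr} recently lowered this constant to the optimal $1/2$, by a compactness argument that separates concentrated from diffuse mass. We use both ideas. Those theorems concern a single measure. Here the object is a low-rank matrix of measures, from which rows and columns must be chosen.

We obtain three results. Write $\lambda=\min\{\kappa^2,p\}$.
\begin{enumerate}
\item For $\kappa\geq\kappa_0>\sqrt2$ and all $r,p$, some nonnegative tensor needs $\gamma r\lambda\log(\mathrm ep/\lambda)$ slices, where $\gamma>0$ depends only on $\kappa_0$ (Theorem \ref{lower}). In particular, the sample size in \cite{CHW} cannot be independent of $p$, whatever distribution is used.
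\item A greedy selection never needs more than $r\lambda\log(\mathrm ep/\lambda)+1$ slices. Sampling according to the sums of the tubes needs $O(r\kappa^2\log(2rp))$ draws (Theorem \ref{upper}).
\item For $\kappa<\sqrt2$ and multirank $(r,\dots,r)$, a number of draws independent of all three dimensions suffices (Theorem \ref{threshold}). This number is not explicit. If $r=1$, or if the tensor has an NTF of inner dimension $r$, there is an exact $r\times r$ core (Theorem \ref{exact}).
\end{enumerate}

Section \ref{sec:pre} fixes the notation. Section \ref{sec:size} contains the lower bound and the $r\times r$ cores, and Section \ref{sec:alg} gives the selection algorithms. Section \ref{sec:thr} treats general tensors below the threshold, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
The frontal slices of $\A\in\R^{m\times n\times p}$ are indexed by $\Z_p=\{0,\dots,p-1\}$, so each tube $\A_{ij:}$ is a function on this group. We put $\omega(x)=\exp(2\pi\sqrt{-1}\,x)$ and write $\|x\|$ for the distance from $x\in\R$ to $\Z$. The symbols $\preceq$ and $\prec$ denote the semidefinite order, while $\leq$ and $<$ are entrywise. Logarithms are natural.

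\begin{lemma}[Schur test]\label{schur}
{\rm(i)} If positive vectors $u,u'$ satisfy $|Z|u'\leq u$ and $|Z|^\top u\leq u'$, then $\|Z\|_2\leq1$.
{\rm(ii)} If $N\geq0$ and $\|N\|_2<1$, there are positive $u,u'$ with $Nu'<u$ and $N^\top u<u'$.
\end{lemma}
\begin{proof}
For (i), sum $2|Z_{ij}\xi_i\eta_j|\leq|Z_{ij}|(|\xi_i|^2u'_j/u_i+|\eta_j|^2u_i/u'_j)$ over $i,j$. For (ii), apply $\sum_{t\geq0}\left[\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right]^t$ to the all-ones vector.
\end{proof}

\subsection{Tensor t-product}
The t-product $*$ multiplies matrices of tubes, with cyclic convolution as the product of tubes \cite{KM}. The Fourier blocks of $\A$ are
\[
\wh A_k=\sum_{h\in\Z_p}\A_{::h}\,\omega(kh/p),\qquad k\in\Z_p.
\]
The t-product, the transpose $\A^\top$ and the pseudoinverse $\A^\dagger$ act on the blocks as the matrix product, conjugate transpose and pseudoinverse. The multirank is the list of the ranks of the blocks, and the tubal rank is its maximum. We say that $\A$ has \emph{constant multirank} $r$ if all blocks have rank $r$. Let $\|\A\|_2$ and $\sigma_{\min}(\A)$ be the largest and the smallest nonzero singular value among all blocks. The condition number is $\kappa(\A)=\|\A\|_2/\sigma_{\min}(\A)$.

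For nonnegative $\A$ we write $N=\wh A_0$ for the matrix of tube sums. It satisfies
\begin{equation}\label{dom}
|\wh A_k|\leq N\quad\text{for all }k.
\end{equation}

\begin{definition}[Core size]
Index sets $\I,\J$ form an \emph{exact core} if $\A=\A_{:\J:}*\A_{\I\J:}^\dagger*\A_{\I::}$. The \emph{core size} $c(\A)$ is the least value of $\max\{|\I|,|\J|\}$ over exact cores. We write $c_+(r,p,\kappa)$ for the maximum of $c(\A)$ over all $m,n$ and all $\A\in\R_+^{m\times n\times p}$ with constant multirank $r$ and $\kappa(\A)\leq\kappa$.
\end{definition}

\begin{theorem}[{\cite{CWX}, see also \cite[Theorem 1]{SYCH}}]\label{cur}
The sets $\I,\J$ form an exact core if and only if $\A_{\I::}$ and $\A_{:\J:}$ have the same multirank as $\A$.
\end{theorem}

\section{Core size of nonnegative tensors}\label{sec:size}
Without a sign constraint, the condition number gives no control of the core size.

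\begin{example}\label{signed}
The blocks $\wh A_k$ and $\wh A_{-k}$ are conjugate, so $c(\A)\leq r(\lfloor p/2\rfloor+1)$ at tubal rank $r$. Stack the real tubes whose transforms are the indicators of $\{j,-j\}$, $0\leq j\leq p/2$, into one lateral slice. The block diagonal tensor with $r$ copies of this slice attains the bound and has condition number $1$.
\end{example}

\subsection{Large cores above the threshold}
The transforms of nonnegative tubes are exactly the positive definite functions on $\Z_p$. Positive definiteness is preserved by products, by composition with homomorphisms, and by periodization of finitely supported functions on $\Z$.

A \emph{$(p,\kappa)$-family} is a list $f_1,\dots,f_m$ of positive definite functions on $\Z_p$ with
\[
0<\max_k\sum_i|f_i(k)|^2\leq\kappa^2\min_k\sum_i|f_i(k)|^2.
\]
It describes a nonnegative $m\times1\times p$ tensor, whose core size is the least number of the $f_i$ without a common zero. Let $b(p,\kappa)\geq1$ be the largest such core size. Taking $r$ diagonal copies gives
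\begin{equation}\label{copies}
c_+(r,p,\kappa)\geq r\,b(p,\kappa).
\end{equation}

We will use the $1$-periodic triangles $\Lambda_\rho(x)=\max\{0,1-\|x\|/\rho\}$, $0<\rho\leq1/2$. Their Fourier coefficients are $\rho\operatorname{sinc}^2(\rho n)\geq0$, where $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The first lemma is a version of Wiener's spectral synthesis at a point \cite[Section 2.6]{Rud} that preserves nonnegativity.

\begin{lemma}\label{flat}
Let $f(x)=(1+\omega(x))/2$ and $\eta>0$. There are $\rho\in(0,1/4]$ and a $1$-periodic function $F$ with nonnegative summable Fourier coefficients such that $|F-f|\leq\eta$, and $F(x)=0$ whenever $\|x-1/2\|\leq\rho$.
\end{lemma}
\begin{proof}
The function $V=2\Lambda_{2\rho}-\Lambda_\rho$ equals $1$ for $\|x\|\leq\rho$. Its coefficients are $V_n=\rho\varphi(\rho n)$, where $\varphi(t)=4\operatorname{sinc}^2(2t)-\operatorname{sinc}^2t$ has bounded variation on $\R$. Hence the coefficients $g_n=(-1)^n(V_n-V_{n-1})/2$ of $g(x)=f(x)V(x-1/2)$ satisfy $\sum|g_n|=O(\rho)$. Put
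\[
F(x)=f(x)-g(x)+4\Lambda_{1/4}(x)\sum_n|g_n|\,\omega(nx).
\]
The zeroth coefficient of $4\Lambda_{1/4}$ is $1$, so the $n$th coefficient of the last term is at least $|g_n|$. Thus $F$ has nonnegative coefficients. On the stated arc, $f=g$ and $\Lambda_{1/4}=0$. Finally, $|F-f|\leq5\sum|g_n|\leq\eta$ for small $\rho$.
\end{proof}

We now take random dilates of $F$. Their conditioning comes from the abelian case of the Alon--Roichman argument \cite{AR}. The search for common zeros is related to the lonely runner problem with random speeds \cite{Cz}.

\begin{lemma}\label{log}
For every $\kappa_0>\sqrt2$ there is $\gamma>0$ such that $b(p,\kappa_0)\geq\gamma\log(\mathrm ep)$ for all $p$.
\end{lemma}
\begin{proof}
Since $b\geq1$, it suffices to prove $b(p,\kappa_0)\geq\gamma\log p$ for large $p$. Choose $\eta\in(0,1)$ with $1+\eta\leq\kappa_0(\sqrt{(1-\eta)/2}-\eta)$, and take $F,\rho$ from Lemma \ref{flat}. Let $m=\lceil4\eta^{-2}\log p\rceil$. Draw $x_1,\dots,x_m$ independently and uniformly from $[0,1)$, and put $a_i=\lfloor px_i\rfloor$ and $f_i(k)=F(a_ik/p)$.

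For $k\neq0$, the variables $\cos(2\pi a_ik/p)$ have mean zero. By Hoeffding's inequality, their average is below $-\eta$ with probability at most $p^{-2}$. We have $|f(x)|^2=(1+\cos2\pi x)/2$. Thus, with probability at least $1-1/p$, every $k$ satisfies
\[
\sqrt{(1-\eta)/2}-\eta\leq\Big(\frac1m\sum_i|f_i(k)|^2\Big)^{1/2}\leq1+\eta,
\]
and the $f_i$ form a $(p,\kappa_0)$-family.

Let $t=\lceil\gamma\log p\rceil$. Using $\binom mt\leq(\mathrm em/t)^t$, fix $\gamma$ so small that $t\leq m$ and $\binom mt\rho^{-2t}\leq p^{1/4}$ for large $p$. Let $K$ be the set of primes in $(\sqrt p/2,\sqrt p\,]$, so $|K|\geq p^{1/3}$ for large $p$. Let $B$ be the arc $\|x-1/2\|\leq\rho/2$, of measure $\rho$. The $n$th Fourier coefficient of its indicator has modulus at most $1/(\pi|n|)$. Distinct $k,k'\in K$ are coprime, so Parseval's identity gives
\[
\big|\Pr(kx_1\in B,\ k'x_1\in B)-\rho^2\big|\leq\sum_{j\neq0}\frac1{\pi^2j^2kk'}\leq\frac2p.
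\]
For a set $S$ of $t$ indices, let $X_S$ count the $k\in K$ with $kx_i\in B$ for all $i\in S$. Then $\E X_S=|K|\rho^t$ and $\operatorname{Var}X_S\leq|K|+2t|K|^2/p$. By Chebyshev's inequality, the probability that some $X_S$ vanishes is at most
\[
\binom mt\rho^{-2t}\Big(\frac1{|K|}+\frac{2t}p\Big)=o(1).
\]
For $k\in K$ we have $|kx_i-ka_i/p|\leq p^{-1/2}\leq\rho/2$, so $kx_i\in B$ implies $f_i(k)=0$. Hence, with probability tending to one, any $t$ of the $f_i$ have a common zero.
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
For every $\kappa_0>\sqrt2$ there is $\gamma>0$ such that, for all $r,p\geq1$ and $\kappa\geq\kappa_0$,
\[
c_+(r,p,\kappa)\geq\gamma\,r\lambda\log(\mathrm ep/\lambda),\qquad\lambda=\min\{\kappa^2,p\}.
\]
\end{theorem}
\begin{proof}
By \eqref{copies} it suffices to bound $b(p,\kappa)$. For $\lambda<432$ use Lemma \ref{log}. Otherwise let $D$ be the largest power of $3$ not exceeding $\lambda/144$, and let $L$ be the largest power of $5$ not exceeding $p/(5D)$. Then
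\[
D\geq3,\qquad D>\lambda/432,\qquad L\geq p/\lambda,\qquad DL\leq p/5.
\]

We first build a family of period $DL$. For $1\leq j\leq(D-1)/2$, let $\varphi_j$ be the transform of the nonnegative tube $(1+\cos(2\pi jh/D))/D$ on $\Z_D$. It equals $1$ at $0$, equals $1/2$ at $\pm j$, and vanishes elsewhere. Let $(\psi_i)$ be an $(L,2)$-family of core size $b(L,2)$. Consider the functions $f_{ji}(u)=\varphi_j(u)\psi_i(u)$ on $\Z$. After a common rescaling,
\[
\frac1{8D}\leq\sum_{j,i}|f_{ji}(u)|^2\leq1.
\]
By the Chinese remainder theorem, a subfamily without a common zero has at least $b(L,2)$ members for each $j$.

Next we move this family to $\Z_p$. Let $u(k)\in(-p/2,p/2]$ represent $2k$ modulo $p$, and put
\[
g_{ji}(k)=\Lambda_{1/2}(u(k)/p)\,f_{ji}(u(k)),\qquad g_0(k)=\Lambda_{2/5}(k/p).
\]
These functions are positive definite. Indeed, $g_{ji}$ is the periodization of $\max\{0,1-2|u|/p\}f_{ji}(u)$, composed with $k\mapsto2k$. The sum of their squared moduli is at most $2$. If $\|k/p\|\leq1/3$, then $g_0(k)\geq1/6$. Otherwise $|u(k)|<p/3$ and $\Lambda_{1/2}(u(k)/p)\geq1/3$. So the sum is always at least $1/(72D)$. Since $144D\leq\kappa^2$, we have a $(p,\kappa)$-family.

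For $2p/5\leq k\leq3p/5$ we have $g_0(k)=0$ and $u(k)=2k-p$. This range contains at least $DL$ consecutive integers and $DL$ is odd, so $u(k)$ takes every residue modulo $DL$. Therefore
\[
b(p,\kappa)\geq\frac{D-1}2\,b(L,2).
\]
Lemma \ref{log} and the bounds on $D$ and $L$ finish the proof.
\end{proof}

\begin{remark}
The t-CUR sampling theorem of \cite[Section 4.2]{CHW} states a sample size that is bounded in terms of the stable rank, the condition number and the confidence level. Its stable rank is at most $r$. Theorem \ref{lower} shows that the statement cannot hold with absolute constants, even for nonnegative tensors of tubal rank one, because cores of that size need not exist.
\end{remark}

\subsection{Smallest possible cores below the threshold}
The tensors just constructed have $r$ lateral slices, so they are their own NTF of inner dimension $r$. In this class the core size drops to exactly $r$ below $\sqrt2$. The proof adapts the dominant atom argument of \cite{Nik}.

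\begin{theorem}[Exact $r\times r$ core]\label{exact}
Let $\A\geq0$ have constant multirank $r$ and $\kappa(\A)<\sqrt2$. Suppose that $r=1$, or that $\A=\mathcal W*\mathcal H$ with $\mathcal W\in\R_+^{m\times r\times p}$ and $\mathcal H\in\R_+^{r\times n\times p}$. Then $c(\A)=r$.
\end{theorem}
\begin{proof}
Clearly $c(\A)\geq r$. Scale $\A$ so that $\|\A\|_2<1$ and $\sigma_{\min}(\A)^2>1/2$.

Let $r=1$. Parseval's identity gives $\sum_{ij}\|\A_{ij:}\|_2^2>1/2$, whereas $\sum_{ij}\|\A_{ij:}\|_1^2=\|N\|_\fro^2<1$. So some tube $a$ has $\|a\|_2^2>\|a\|_1^2/2$, and hence $\|a\|_\infty>\|a\|_1/2$. Its transform has no zero, so this tube is an exact core.

In the second case, take $u,u'$ from Lemma \ref{schur}(ii). Since $N=\wh W_0\wh H_0$ has rank $r$, the vectors $\wh W_0^\top u$ and $\wh H_0u'$ are positive. Rescale the lateral slices of $\mathcal W$, and inversely the horizontal slices of $\mathcal H$, so that both vectors equal the same $w$. Then $\wh W_0w\leq u$ and $\wh H_0^\top w\leq u'$. By Lemma \ref{schur}(i), all blocks of both factors have norm at most $1$. Consequently the $r$th singular value of each block exceeds $1/\sqrt2$.

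By Parseval's identity, $\sum_{i,h}\mathcal W_{ilh}^2>1/2$ for each $l$. Therefore
\[
\sum_{i,h}\mathcal W_{ilh}(2\mathcal W_{ilh}w_l-u_i)>w_l-w_l=0.
\]
So there are $i_l,h_l$ with $2\mathcal W_{i_llh_l}w_l>u_{i_l}\geq\sum_{l',h}\mathcal W_{i_ll'h}w_{l'}$. For every $k$, rows $i_1,\dots,i_r$ of $\wh W_k\,\mathsf{diag}(w)$ then form a strictly diagonally dominant matrix. The same rows of $\wh A_k$ thus have rank $r$. Argue symmetrically for the columns and apply Theorem \ref{cur}.
\end{proof}

\section{Core selection algorithms}\label{sec:alg}
By \eqref{dom}, the zero frequency dominates all others. This suggests the \emph{tube-sum} distributions $\bp,\bq$, which we compare with the \emph{slice-size} distributions $\tilde\bp,\tilde\bq$ of \cite{CHW}:
\begin{equation}\label{dist}
\bp_i=\frac{\|N_{i:}\|_2^2}{\|N\|_\fro^2},\quad
\bq_j=\frac{\|N_{:j}\|_2^2}{\|N\|_\fro^2},\qquad
\tilde\bp_i=\frac{\|\A_{i::}\|_\fro^2}{\|\A\|_\fro^2},\quad
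\tilde\bq_j=\frac{\|\A_{:j:}\|_\fro^2}{\|\A\|_\fro^2}.
\end{equation}
We measure progress by the rank deficit
\[
d(\I)=\sum_kd_k(\I),\qquad d_k(\I)=\rank(\wh A_k)-\rank\big((\wh A_k)_{\I:}\big).
\]
Algorithm \ref{greedy} is the standard greedy method for submodular covering \cite{Wol}. Nonnegativity enters its analysis through one inequality, \eqref{gain} below.

\begin{algorithm}[ht]
\caption{Greedy index selection}\label{greedy}
\begin{algorithmic}
\STATE \textbf{Input}: $\A\in\R_+^{m\times n\times p}$
\STATE $\I=\emptyset$
\WHILE{$d(\I)>0$}
\STATE add to $\I$ an index $i$ that minimizes $d(\I\cup\{i\})$
\ENDWHILE
\STATE select $\J$ in the same way from $\A^\top$
\RETURN $\I,\J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{upper}
Let $\A\geq0$ have tubal rank $r\geq1$, any multirank, and $\kappa(\A)\leq\kappa$. Put $\lambda=\min\{\kappa^2,p\}$.
\begin{enumerate}
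\item[\rm(i)] Algorithm \ref{greedy} returns an exact core with $|\I|,|\J|\leq r\lambda\log(\mathrm ep/\lambda)+1$.
\item[\rm(ii)] If $t\geq r\kappa^2\log(2rp/\delta)$, then $t$ independent draws from each of $\bp$ and $\bq$ form an exact core with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Pi_k$ project onto the orthogonal complement of the selected rows within the row space of $\wh A_k$. It has rank $d_k(\I)$, and row $i$ lowers $d_k$ exactly when $(\wh A_k)_{i:}\Pi_k\neq0$. By \eqref{dom}, the $\bp$-probability of these rows is at least
\[
\frac{\|\wh A_k\Pi_k\|_\fro^2}{\|N\|_\fro^2}\geq\frac{d_k(\I)\,\sigma_{\min}(\A)^2}{r\|\A\|_2^2}\geq\frac{d_k(\I)}{r\kappa^2}.
\]
Summing over $k$ gives
\begin{equation}\label{gain}
\sum_i\bp_i\,d(\I\cup\{i\})\leq\Big(1-\frac1{r\kappa^2}\Big)d(\I).
\end{equation}
Initially $d\leq rp$, and each greedy step lowers $d$ by at least one. This proves (i) for $\kappa^2\geq p$. Otherwise $\lceil r\kappa^2\log(p/\kappa^2)\rceil$ steps reduce $d$ to at most $r\kappa^2$, and at most $r\kappa^2$ further steps remain.

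After $t$ random draws, \eqref{gain} gives $\Pr(d>0)\leq\E d\leq rp\exp(-t/(r\kappa^2))\leq\delta/2$. The same estimates hold for $\J$, and Theorem \ref{cur} applies.
\end{proof}

None of the three distributions considered in \cite{CHW} can replace $\bp$ in part (ii).

\begin{example}\label{ex}
Let $p$ be even and $n=1$. For each odd $a\in\Z_p$, take the tube with value $1/\sqrt{2p}$ at positions $0$ and $a$. Add one tube with value $\sqrt2/p$ at every even position. All other entries are zero. Then $\|\wh A_k\|_2^2$ is $3/2$ for $k=0$ and $1/2$ otherwise, so $\kappa(\A)=\sqrt3$. Only the last tube has a nonzero transform at $k=p/2$, so every exact core contains it. One draw selects it with the following probabilities.
\begin{center}
\begin{tabular}{c|c|c|c}
uniform&slice-size&leverage score&tube-sum\\\hline
$2/(p+2)$&$2/(p+2)$&$4/(3p)$&$1/3$
\end{tabular}
\end{center}
\end{example}

\section{Sampling below the threshold}\label{sec:thr}
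A nonnegative tensor of tubal rank $r$ need not have an NTF of inner dimension $r$, so Theorem \ref{exact} does not cover all tensors below $\sqrt2$. We replace diagonal dominance by a rank criterion that allows complex factors. We then show that such factors appear in a limit of sampled subtensors.

\subsection{A rank criterion}
\begin{lemma}\label{crit}
Let $S$ be a nonnegative matrix with $\|S\|_2<1$. Attach absolutely summable families $(v_{i\alpha})_\alpha$ and $(w_{j\beta})_\beta$ in $\mathbb C^r$ to each row $i$ and each column $j$. Put
\[
L=\sum_{i,\alpha}v_{i\alpha}v_{i\alpha}^*,\qquad L'=\sum_{j,\beta}w_{j\beta}w_{j\beta}^*,
\]
and suppose that all eigenvalues of $LL'$ exceed $1/2$. If a complex matrix $Z$ satisfies
\begin{equation}\label{budget}
\Big|Z_{ij}-\sum_{\alpha,\beta}v_{i\alpha}^*w_{j\beta}\Big|\leq S_{ij}-\sum_{\alpha,\beta}|v_{i\alpha}^*w_{j\beta}|\quad\text{for all }i,j,
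\end{equation}
then $\rank(Z)\geq r$.
\end{lemma}
\begin{proof}
Discard zero vectors. The $v_{i\alpha}$ together span $\mathbb C^r$, and so do the $w_{j\beta}$. Take $u,u'$ for $S$ from Lemma \ref{schur}(ii), and define
\[
m_{i\alpha}=\frac1{u_i}\sum_{j,\beta}|v_{i\alpha}^*w_{j\beta}|u'_j>0,\qquad d_i=1-\sum_\alpha m_{i\alpha}>0,\qquad v_i=\sum_\alpha v_{i\alpha}.
\]
Define $m'_{j\beta},d'_j,w_j$ symmetrically. By \eqref{budget}, $\sum_j|Z_{ij}-v_i^*w_j|u'_j\leq d_iu_i$, and likewise for columns. The Schur test with weights $u_i\sqrt{d_i}$ and $u'_j\sqrt{d'_j}$ gives
\begin{equation}\label{err}
\Big\|\Big((Z_{ij}-v_i^*w_j)/\sqrt{d_id'_j}\Big)_{ij}\Big\|_2\leq1.
\end{equation}
It therefore suffices to show that the matrix $(v_i^*w_j/\sqrt{d_id'_j})$ has $r$ singular values greater than $1$. Their squares are the eigenvalues of $GG'$, where $G=\sum_iv_iv_i^*/d_i$ and $G'=\sum_jw_jw_j^*/d'_j$.

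Apply the Schur test with weights $u_i\sqrt{m_{i\alpha}}$ and $u'_j\sqrt{m'_{j\beta}}$. It shows that every finite submatrix of $(v_{i\alpha}^*w_{j\beta}/\sqrt{m_{i\alpha}m'_{j\beta}})$ has norm at most $1$. Hence the sums
\[
M=\sum_{i,\alpha}v_{i\alpha}v_{i\alpha}^*/m_{i\alpha},\qquad M'=\sum_{j,\beta}w_{j\beta}w_{j\beta}^*/m'_{j\beta}
\]
converge, and $\|M^{1/2}M'^{1/2}\|_2\leq1$. Replace each $v$ by $M'^{1/2}v$ and each $w$ by $M'^{-1/2}w$. This preserves the products $v^*w$ and the eigenvalues of $LL'$. Now $L\prec M\preceq I$ and $L'\prec M'=I$. The hypothesis reads $L\succ(2L')^{-1}$, so also $L,L'\succ I/2$.

Fix $i$ and drop it from the notation. We claim that
\begin{equation}\label{scalar}
\frac{|\sum_\alpha z_\alpha|^2}{1+d}\geq\sum_\alpha\frac{2m_\alpha-1}{m_\alpha}|z_\alpha|^2
\end{equation}
whenever $\sum|z_\alpha|^2/m_\alpha<\infty$. This is clear if all $m_\alpha\leq1/2$. Otherwise, say, $\theta=2m_1-1>0$. Then $1-2m_\alpha\geq\theta$ for $\alpha\neq1$, and $1+d+\sum_{\alpha\neq1}m_\alpha/\theta\leq1+(1-m_1)/\theta=m_1/\theta$. The Cauchy--Schwarz inequality gives
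\[
|z_1|^2\leq\frac{m_1}\theta\Big(\frac{|\sum_\alpha z_\alpha|^2}{1+d}+\theta\sum_{\alpha\neq1}\frac{|z_\alpha|^2}{m_\alpha}\Big),
\]
which proves \eqref{scalar}.

For $\xi,\eta\in\mathbb C^r$, take $z_\alpha=v_{i\alpha}^*(\xi+\eta)$. Since $2d_i+\sum_\alpha m_{i\alpha}=1+d_i$, Cauchy--Schwarz bounds the left side of \eqref{scalar} by $|v_i^*\xi|^2/(2d_i)+\sum_\alpha|v_{i\alpha}^*\eta|^2/m_{i\alpha}$. Sum over $i$ and use $M\preceq I$ on both sides. With $B=2L-I$, we get
\[
\tfrac12\xi^*G\xi+\|\eta\|_2^2\geq(\xi+\eta)^*B(\xi+\eta).
\]
The choice $\eta=B(I-B)^{-1}\xi$ yields
\[
G\succeq(2L-I)(I-L)^{-1}=(I-L)^{-1}-2I.
\]
The same holds for $G'$ and $L'$. Finally, $I\succ L\succ(2L')^{-1}$ implies
\[
G\succeq\big(I-(2L')^{-1}\big)^{-1}-2I=2(I-L')(2L'-I)^{-1}\succeq2G'^{-1}.
\]
So all eigenvalues of $GG'$ are at least $2$.
\end{proof}

\subsection{Limits of tubes}
Fix a nonprincipal ultrafilter on the indices $\nu=1,2,\dots$. Limits in $\nu$ are taken along it, and ``most $\nu$'' means a set in the ultrafilter. Given lengths $p_\nu$, let $\Gamma$ be the group of sequences $g=(g_\nu)$ with $g_\nu\in\Z_{p_\nu}$, where two sequences are identified if they agree for most $\nu$. We regard $\Gamma$ as discrete, so its character group $\wh\Gamma$ is compact.

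A sequence of real tubes $a_\nu$ with bounded $\ell^1$ norms has the \emph{limit} $a(g)=\lim a_\nu(g_\nu)$. We write $\wh a(\chi)=\sum_ga(g)\chi(g)$ and $a^\top(g)=a(-g)$. The limit keeps the concentrated mass and loses the diffuse mass, as does the profile decomposition in \cite{Ohr}.

\begin{lemma}\label{limit}
\begin{enumerate}
\item[\rm(i)] The limit lies in $\ell^1(\Gamma)$. Taking limits commutes with linear combinations, transposition and convolution.
\item[\rm(ii)] If all $\wh a_\nu\geq0$, then $\wh a\geq0$ on $\wh\Gamma$.
\item[\rm(iii)] Any frequencies $k_\nu$ define a character $\chi(g)=\lim\omega(k_\nu g_\nu/p_\nu)$, and
\[
|\lim\wh a_\nu(k_\nu)-\wh a(\chi)|\leq\lim\|a_\nu\|_1-\|a\|_1.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The elements of a finite set $F\subset\Gamma$ have distinct representatives for most $\nu$. Hence
\[
\Big|\lim\wh a_\nu(k_\nu)-\sum_{g\in F}a(g)\chi(g)\Big|\leq\lim\|a_\nu\|_1-\sum_{g\in F}|a(g)|.
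\]
This proves summability and (iii).

For convolution, let $F=\{g:|a(g)|>\varepsilon\}$. Outside the representatives of $F$, the maximum of $|a_\nu|$ has limit at most $\varepsilon$, since otherwise the maximizers would define another element of $F$. Thus $\lim(a_\nu*b_\nu)(g_\nu)$ differs from $\sum_{h\in F}a(h)b(g-h)$ by at most $\varepsilon\sup\|b_\nu\|_1$. Letting $\varepsilon\to0$ proves (i), whose other assertions are immediate.

A summable function has a nonnegative transform exactly when it is positive definite. Positive definiteness is tested on finite sets, so it passes to the limit. This proves (ii).
\end{proof}

We also use the Loeb measure on an ultraproduct of finite probability spaces \cite{Loeb,Kei}, through two standard facts.
\begin{enumerate}
\item[(L1)] If $f_\nu$ are uniformly bounded random variables, then $\lim f_\nu$ is measurable and $\E\lim f_\nu=\lim\E f_\nu$.
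\item[(L2)] (Keisler's Fubini theorem.) Suppose that each space is a product of two factors. A bounded measurable function on the ultraproduct has almost all sections measurable, and its integral equals both iterated integrals over the Loeb spaces of the factors.
\end{enumerate}
In particular, limits of functions of independent draws are independent.

\subsection{The sampling theorem}
\begin{theorem}[Dimension-free t-CUR sampling]\label{threshold}
For all $r\geq1$, $1\leq\kappa<\sqrt2$ and $\delta>0$ there is $t=t(r,\kappa,\delta)$ with the following property. Let $\A\geq0$ have constant multirank $r$ and $\kappa(\A)\leq\kappa$. Draw $t$ horizontal and $t$ lateral indices independently, from either the tube-sum or the slice-size distributions \eqref{dist}. Then they form an exact core with probability at least $1-\delta$. In particular, $\sup_pc_+(r,p,\kappa)<\infty$.
\end{theorem}
\begin{proof}
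Suppose that the claim fails for one of the two schemes. Then for each $\nu$ there is a tensor for which $\nu$ draws fail with probability greater than $\delta$. Delete its zero slices. Fix $\sigma\in(1/\sqrt2,1/\kappa)$ and scale each tensor so that its nonzero singular values lie in $[\sigma,\kappa\sigma]$. We usually omit $\nu$ from the notation. Until the last paragraph, all draws are from the tube-sum distributions.

\emph{Step 1: identities for finite $\nu$.} Put $a(x,y)=\A_{xy:}/\sqrt{\bp_x\bq_y}$. Let $N=X\Sigma Y^\top$ be a compact SVD. Then
\begin{equation}\label{phi}
\|a(x,y)\|_1=\phi(x)^\top\psi(y),\qquad\phi(x)=\frac{\Sigma^{1/2}X_{x:}^\top}{\sqrt{\bp_x}},\quad\psi(y)=\frac{\Sigma^{1/2}Y_{y:}^\top}{\sqrt{\bq_y}}.
\end{equation}
Both vectors have squared norm at most $\|N\|_\fro^2/\sigma\leq2r$, and $\E\phi\phi^\top=\E\psi\psi^\top=\Sigma$. In particular, all tubes $a(x,y)$ have $\ell^1$ norm at most $2r$.

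Draw a \emph{test sample} $(x_i,y_i)_{i\leq\nu}$ and an independent \emph{reference} $(x'_l,y'_l)_{l\leq r}$. Form the matrices of tubes
\[
U=(a(x'_l,y'_{l'}))_{l,l'},\qquad C_x=(a(x,y'_l))_l,\qquad R_y=(a(x'_l,y))_l,
\]
of sizes $r\times r$, $1\times r$ and $r\times1$. With determinants and adjugates taken in the convolution algebra, put
\[
P=\E_x\,C_x^\top*C_x,\qquad Q=\E_y\,R_y*R_y^\top,\qquad D=\det U,\qquad\Delta=\E_{\rm ref}\,D^\top*D.
\]
All minors of order $r+1$ vanish at every frequency, so
\begin{equation}\label{border}
D*a(x,y)=C_x*\adj U*R_y.
\end{equation}
The Cauchy--Binet formula gives
\begin{equation}\label{delta}
\wh\Delta(k)=(r!)^2\prod_{l\leq r}\sigma_l(\wh A_k)^2\geq\sigma^{2r}.
\end{equation}
At a frequency where $\wh U$ is invertible, \eqref{border} shows that the eigenvalues of $\wh P\wh U^{-1}\wh Q\wh U^{-*}$ are the numbers $\sigma_l(\wh A_k)^2$. Thus for every real $z<\sigma^2$,
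\begin{equation}\label{poly}
\det\big(\wh P(\adj\wh U)\wh Q(\adj\wh U)^*-z|\wh D|^2I\big)\geq(\sigma^2-z)^r|\wh D|^{2r}.
\end{equation}
This also holds where $\wh D=0$, since $\wh P,\wh Q\succeq0$.

\emph{Step 2: the limit.} From now on $U,P,Q,D,\Delta$ denote limits over $\Gamma$. Let $a_{ij},C_i,R_j$ be the limits of $a(x_i,y_j),C_{x_i},R_{y_j}$, and put $s_{ij}=\lim\|a(x_i,y_j)\|_1$. By Lemma \ref{limit}, identity \eqref{border} persists, and both $\wh\Delta\geq\sigma^{2r}$ and \eqref{poly} hold at every character.

The events and variables used below are measurable. To see this, list the positions of each finite tube in order of decreasing modulus. Their limits enumerate a countable set containing the support of the limit tube. By (L1), integer relations among such positions are measurable, and so are the values of limit tubes at their integer combinations. We only take countable combinations of these.

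Let $\Gamma_0$ be the countable subgroup generated by the supports of $U,P,Q$. It depends only on the reference. For each fixed reference, almost every test sample has the following three properties.
\begin{enumerate}
\item[(a)] $\limsup_{T\to\infty}\|(s_{ij}/T)_{i,j\leq T}\|_2\leq\kappa\sigma<1$.
\item[(b)] After restriction to $\Gamma_0$, we have $T^{-1}\sum_{i\leq T}C_i^\top*C_i\to P$ and $T^{-1}\sum_{j\leq T}R_j*R_j^\top\to Q$ in $\ell^1$.
\item[(c)] For all $i,j$, if $g,g'\in\operatorname{supp}C_i$ and $h,h'\in\operatorname{supp}R_j$ satisfy $g+h\equiv g'+h'$ modulo $\Gamma_0$, then $g\equiv g'$ and $h\equiv h'$.
\end{enumerate}
Property (a) follows from \eqref{phi} and the strong law of large numbers for the limits of $\phi\phi^\top$ and $\psi\psi^\top$. By (L1), $\E(C_i^\top*C_i)(g)=P(g)$ for each $g\in\Gamma$, and similarly for $Q$. So (b) is the strong law for bounded variables in the separable space $\ell^1(\Gamma_0)$.

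For (c), fix $g\notin\Gamma_0$. The matrix $(C_i^\top*C_i)(g)$ is nonnegative and has mean $P(g)=0$. Since $C_i\geq0$, almost surely $g$ is not a difference of two points of $\operatorname{supp}C_i$. Now condition on $y_j$, and apply this to the countably many elements of $(\operatorname{supp}R_j-\operatorname{supp}R_j+\Gamma_0)\setminus\Gamma_0$.

By (L2), almost every test sample satisfies (a)--(c) for almost every reference. Fix such a test sample.

\emph{Step 3: rank at one character.} Let $K_T$ be the set of $\chi\in\wh\Gamma$ for which some $T\times T$ matrix $Z$ of rank less than $r$ satisfies
\begin{equation}\label{box}
|Z_{ij}-\wh a_{ij}(\chi)|\leq s_{ij}-\|a_{ij}\|_1,\qquad i,j\leq T.
\end{equation}
We show that any given $\chi$ lies outside $K_T$ for large $T$.

Let $\Gamma_1$ be the countable subgroup generated by the supports of $\Delta$ and of all $a_{ij}$. Let $\theta$ be Haar distributed on the characters that are trivial on $\Gamma_1$. By (L1),
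\[
\E_{\rm ref}\,\E_\theta|\wh D(\chi\theta)|^2=\E_{\rm ref}\sum_{g\in\Gamma_1}(D^\top*D)(g)\chi(g)=\wh\Delta(\chi)>0.
\]
So we can choose a reference satisfying (b) and (c), and a character $\theta$ trivial on $\Gamma_1$, with $\wh D(\chi\theta)\neq0$. Replacing $\chi$ by $\chi\theta$ does not change \eqref{box}. We may therefore assume that $\wh U(\chi)$ is invertible.

For cosets $\alpha,\beta$ of $\Gamma_0$, define
\[
v_{i\alpha}^*=\sum_{g\in\alpha}C_i(g)\chi(g),\qquad w_{j\beta}=\wh U(\chi)^{-1}\sum_{g\in\beta}R_j(g)\chi(g).
\]
Multiply \eqref{border} by $\chi$ and sum over a coset $\zeta$. Since $U$ is supported in $\Gamma_0$, we obtain
\[
\sum_{g\in\zeta}a_{ij}(g)\chi(g)=\sum_{\alpha+\beta=\zeta}v_{i\alpha}^*w_{j\beta}.
\]
By (c), at most one term on the right is nonzero. Consequently
\begin{equation}\label{split}
\sum_{\alpha,\beta}v_{i\alpha}^*w_{j\beta}=\wh a_{ij}(\chi),\qquad\sum_{\alpha,\beta}|v_{i\alpha}^*w_{j\beta}|\leq\|a_{ij}\|_1.
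\end{equation}
Moreover, $\sum_\alpha v_{i\alpha}v_{i\alpha}^*=\sum_{g\in\Gamma_0}(C_i^\top*C_i)(g)\chi(g)$, with a similar identity for $R_j$. So (b) gives, at $\chi$,
\[
L_T:=\frac1T\sum_{i\leq T,\,\alpha}v_{i\alpha}v_{i\alpha}^*\to\wh P,\qquad
L'_T:=\frac1T\sum_{j\leq T,\,\beta}w_{j\beta}w_{j\beta}^*\to\wh U^{-1}\wh Q\wh U^{-*}.
\]
The product of the two limits has real eigenvalues, and by \eqref{poly} none is below $\sigma^2>1/2$. For large $T$, apply Lemma \ref{crit} to $S=(s_{ij}/T)$, with the vectors divided by $\sqrt T$ and $Z$ divided by $T$. Its remaining hypotheses follow from (a), \eqref{box} and \eqref{split}. Thus $\chi\notin K_T$.

\emph{Step 4: return to finite tensors.} The sets $K_T$ are closed, because $\wh a_{ij}$ is continuous and $Z$ in \eqref{box} is bounded. They decrease and have empty intersection. Since $\wh\Gamma$ is compact, almost every test sample has $K_T=\emptyset$ for some $T$.

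Call $x$ \emph{$\varepsilon$-heavy} if $\tilde\bp_x\geq\varepsilon\bp_x$, and define heavy lateral indices likewise. Let $F_{T,\varepsilon}$ be the event that the $\varepsilon$-heavy indices among the first $T$ test draws form an exact core. We claim that for almost every test sample there are $T$ and a rational $\varepsilon\in(0,1)$ such that $F_{T,\varepsilon}$ occurs for most $\nu$.

We have $\E_y\|a(x,y)\|_2^2=\|\A\|_\fro^2\,\tilde\bp_x/\bp_x\leq r\tilde\bp_x/\bp_x$. So, almost surely, $\lim\tilde\bp_{x_i}/\bp_{x_i}=0$ implies $a_{ij}=0$ for all $j$. The same holds for columns. Take $T$ with $K_T=\emptyset$, and take $\varepsilon$ below all nonzero limits of these $2T$ ratios. Suppose that $F_{T,\varepsilon}$ fails for most $\nu$. By Theorem \ref{cur}, there are frequencies $k_\nu$ at which the heavy part of $(\wh a(x_i,y_j)(k_\nu))_{i,j\leq T}$ has rank less than $r$. Replace the other rows and columns by zero and pass to the limit. The resulting matrix has rank less than $r$, and it satisfies \eqref{box} by Lemma \ref{limit}(iii). This contradicts $K_T=\emptyset$ and proves the claim.

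By countable additivity and (L1), there are fixed $T,\varepsilon$ with $\lim\Pr(F_{T,\varepsilon})>0$. A slice-size draw can be coupled to a tube-sum draw so that they agree with conditional probability at least $\varepsilon$ whenever the latter is heavy. Hence, in either scheme, $T$ draws succeed with probability at least $\varepsilon^{2T}\Pr(F_{T,\varepsilon})$. The $\nu$ draws contain $\lfloor\nu/T\rfloor$ independent blocks of this size, so their failure probability has limit zero. This contradicts the choice of the tensors.
\end{proof}

\section{Conclusion}\label{sec:con}
Nonnegativity lets the condition number control the size of an exact t-CUR core. For fixed $r$ and $\kappa$ and constant multirank, the worst core size of a real tensor is linear in $p$. For a nonnegative tensor it is $\Theta(\log p)$ when $\kappa>\sqrt2$, and bounded when $\kappa<\sqrt2$. Above the threshold, Theorems \ref{lower} and \ref{upper} determine the joint order in $r$, $p$ and $\kappa$. Below it, the slice-size sampling of \cite{CHW} does succeed with a number of draws independent of $p$.

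Three points remain open. Our proof gives no explicit value of $t(r,\kappa,\delta)$. We do not know whether Theorem \ref{threshold} extends to nonconstant multirank. We also do not know whether $c_+(r,p,\sqrt2)$ is bounded in $p$ for every $r$.

\end{document}
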